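# Reasoning on Multi-Relational Contextual Hierarchies via Diagnoses: A Short Correctness Proof for a Corrected ASP Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-relational Contextualized Knowledge Repositories (CKRs) pass defeasible description logic axioms down several hierarchies of contexts. The main theorem of Bozzato, Eiter and Kiesel (2021) reduces instance and conjunctive query answering to reasoning over preferred answer sets, for *eval*-disconnected repositories in $\mathcal{SROIQ}$-RLD normal form under unique names. We give a short, self-contained proof for the same repositories and queries. Justified exceptions and answer sets both correspond to the diagnoses of one ground Horn theory, and a single exchange argument handles the preferences. The printed theorem needs two amendments. Some rules of the encoding must be corrected, and the lexicographic preferences of the semantics and of the encoding must treat ties alike. We prove the theorem with ties read as incomparability, as in the original semantics, and with ties read as equality, as in asprin. An example shows that under the first reading no strict partial order on the answer sets is correct in general.

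## 1 Introduction

Knowledge that holds in one context and admits exceptions in another is a long-standing subject of knowledge representation (McCarthy 1993). In description logics, it is addressed by *Contextualized Knowledge Repositories* (Serafini and Homola 2012) with *justifiable exceptions* (Bozzato et al. 2018a; 2018b). A context inherits defeasible axioms from the contexts above it, and may drop an instance of such an axiom if it can refute that instance.

Bozzato, Eiter and Kiesel (2021), henceforth BEK, extended this model to several contextual relations, such as time and coverage. They translate a repository into an answer set program, and its model preference into a specification for asprin (Brewka et al. 2015). Their Theorem 2 states that the translation is sound and complete for *eval*-disconnected repositories in normal form, under unique names.

Their proof builds a candidate answer set from each justified model, and a model from each answer set. Both constructions are checked by cases on the rules and axioms, of which representative ones are shown. Minimality and justification are referred to the corresponding proof of Bozzato et al. (2018a). The preferences are then compared one relation at a time.

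This paper gives a shorter proof, which imports only textbook facts on Horn clauses and stratified programs. It has three steps.

**(1)** The justified sets of exceptions are the *diagnoses* of a ground Horn theory, that is, the minimal sets of default instances whose removal restores consistency.

**(2)** Once the exceptions are fixed, the program is stratified. Evaluating it shows that its answer sets also correspond to the diagnoses. Both directions come from one computation, with no cases on axioms and no separate minimality argument.

**(3)** In an *eval*-disconnected repository, a diagnosis that can be improved can be improved at a single context. This settles the Pareto and lexicographic layers of the preference together.

The theorem is false if its printed form is taken literally, so we say exactly what is proved. We keep BEK's repositories, queries and semantics. We correct their encoding as listed in Appendix A. We also make explicit an assumption of their proof, namely that the two lexicographic preferences use the same notion of a tie. Example 1 shows that this assumption cannot be dropped.

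## 2 Preliminaries

**Description Logics.** We use sets $\mathrm{NC}$, $\mathrm{NR}$ and $\mathrm{NI}$ of concept, role and individual names. As in BEK's translation, $\top$ and $\bot$ are handled like concept names. Under the standard name assumption and the unique name assumption (UNA), we identify each domain element with its name. All interpretations then have domain $\mathrm{NI}$ and agree on individuals, so BEK's condition of NI-congruence always holds.

**Horn Clauses.** A *clause* $\Gamma\to h$ consists of a finite set $\Gamma$ of ground atoms and a head $h$, which is a ground atom or the falsum $\mathsf f$. We abbreviate $\emptyset\to h$ by $h$. For a set $T$ of clauses, $\mathrm{Cl}(T)$ is the least set closed under $T$, where $\mathsf f$ is derived like any other head. The models of $T$ are the closed sets that omit $\mathsf f$. Hence $T$ is satisfiable iff $\mathsf f\notin\mathrm{Cl}(T)$, and then $\mathrm{Cl}(T)$ is its least model.

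**Answer Sets.** A set $S$ of atoms is an *answer set* of a ground normal program without constraints if it is the least model of the reduct of the program w.r.t. $S$. Constraints discard the answer sets that violate them. A stratified program without constraints has exactly one answer set, obtained by closing under its strata in order (Apt et al. 1988; Gelfond and Lifschitz 1988).

## 3 Multi-relational simple CKR

We recall BEK's definitions in clausal notation.

**Syntax.** A *multi-relational simple CKR (sCKR)* $\mathfrak K$ has a finite set $\mathsf N$ of contexts, strict partial orders $\prec_1,\dots,\prec_m$ on $\mathsf N$, and a knowledge base $K_c$ for each $c\in\mathsf N$. BEK's encoding has $m=2$, but the value of $m$ plays no role below. We write $\preceq_*$ for the reflexive transitive closure of the union of all the orders, and $\preceq_{-i}$ for the same closure with $\prec_i$ left out.

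Each $K_c$ contains strict axioms $\alpha$ and defeasible axioms $\mathrm D_i(\alpha)$. In *$\mathcal{SROIQ}$-RLD normal form*, $\alpha$ has one of the shapes in Table 1. The table also gives the clauses $H_c(\alpha,\mathbf e)$ that express the instance $\alpha(\mathbf e)$ at context $c$. The tuples $\mathbf e$ are those of BEK's overriding atoms.

*Table 1. Normal form axioms and their clauses. Atoms without a subscript belong to context $c$. Axioms marked † are always strict.*

| $\alpha$ | $\mathbf e$ | $H_c(\alpha,\mathbf e)$ |
|---|---|---|
| † $A(a)$, $\{a\}\sqsubseteq A$ | | $A(a)$ |
| † $R(a,a')$ | | $R(a,a')$ |
| † $a=a'$, $a\ne a'$ | | $\mathsf f$ if false under UNA; otherwise none |
| † $\mathit{eval}(A,d)\sqsubseteq B$ | $x$ | $A_d(x)\to B(x)$ |
| † $\mathit{eval}(R,d)\sqsubseteq R'$ | $x,y$ | $R_d(x,y)\to R'(x,y)$ |
| $A\sqsubseteq B$ | $x$ | $A(x)\to B(x)$ |
| $A\sqcap A'\sqsubseteq B$ | $x$ | $A(x),A'(x)\to B(x)$ |
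| $\exists R.A\sqsubseteq B$ | $x$ | $R(x,y),A(y)\to B(x)$, for all $y$ |
| $A\sqsubseteq\exists R.\{a\}$ | $x$ | $A(x)\to R(x,a)$ |
| $A\sqsubseteq\forall R.B$ | $x,y$ | $A(x),R(x,y)\to B(y)$ |
| $A\sqsubseteq{\leqslant}1R.\top$ | $x,y,z$ | $A(x),R(x,y),R(x,z)\to\mathsf f$ if $y\ne z$; otherwise none |
| $R\sqsubseteq R'$ | $x,y$ | $R(x,y)\to R'(x,y)$ |
| $R\circ R'\sqsubseteq R''$ | $x,y,z$ | $R(x,y),R'(y,z)\to R''(x,z)$ |
| $\mathrm{Dis}(R,R')$ | $x,y$ | $R(x,y),R'(x,y)\to\mathsf f$ |
| $\mathrm{Irr}(R)$ | $x$ | $R(x,x)\to\mathsf f$ |
| $\mathrm{Inv}(R,R')$ | $x,y$ | $R(x,y)\to R'(y,x)$ and $R'(y,x)\to R(x,y)$ |

**Semantics.** An interpretation $\mathfrak I$ assigns a DL interpretation to each context. We identify it with its set of true atoms $A_c(a)$ and $R_c(a,a')$. The *strict theory* $T$ consists of:

- the clauses $\top_c(a)$ and $\bot_c(a)\to\mathsf f$, for all $c$ and $a$;
- all $H_c(\alpha,\mathbf e)$ with $\alpha\in K_d$ strict and $c\preceq_*d$;
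- all $H_c(\alpha,\mathbf e)$ with $\mathrm D_i(\alpha)\in K_d$ and $c\preceq_{-i}d$.

**Definition 1 (default instance).** A *default instance* at $c$ is a tuple $\delta=(\alpha,\mathbf e,c,i,b)$ such that $c\prec_i b\preceq_{-i}d$ for some $d$ with $\mathrm D_i(\alpha)\in K_d$. Its *entry point* is $b(\delta)=b$, and its clauses are $H_\delta=H_c(\alpha,\mathbf e)$. Let $D$ be the set of default instances. For $X\subseteq D$, let $X_{c,i}$ consist of the members of $X$ with context $c$ and relation $i$, and put
$$T_X=T\cup\bigcup_{\delta\in D\setminus X}H_\delta .$$

A *clashing assumption map* $\chi$ selects, for each $c$ and $i$, a set $\chi_i(c)$ of pairs $\langle\alpha,\mathbf e\rangle$ that occur in $D_{c,i}$. We represent it by
$$X_\chi=\{(\alpha,\mathbf e,c,i,b)\in D\mid\langle\alpha,\mathbf e\rangle\in\chi_i(c)\}.$$
The sets $X_\chi$ are exactly the subsets of $D$ in which membership does not depend on the entry point.

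**Definition 2 (justified CAS-model).** The pair $\langle\mathfrak I,\chi\rangle$ is a *CAS-model* of $\mathfrak K$ if $\mathfrak I\models T_{X_\chi}$. A *clashing set* for $\langle\alpha,\mathbf e\rangle$ is a satisfiable set of assertions that is inconsistent with $\alpha(\mathbf e)$. The CAS-model is *justified* if each $\langle\alpha,\mathbf e\rangle\in\chi_i(c)$ has a clashing set that holds at $c$ in every model of $T_{X_\chi}$.

Negated atoms are available as assertions, in the forms $(\neg A)(a)$ and $(\neg\exists R.\{a'\})(a)$.

**Preferences.** Justified models are compared through their sets $X_\chi$. The local preference is as follows.

> **(LP)** $X\ge_{c,i}Y$ if for each $\delta\in X_{c,i}\setminus Y$ there is $\delta'\in Y_{c,i}\setminus X$ with $b(\delta')\prec_i b(\delta)$.

We write $X>_{c,i}Y$ if $X\ge_{c,i}Y$ and not $Y\ge_{c,i}X$. We write $X\gg_iY$ if $X>_{c,i}Y$ for some $c$ and $Y>_{c,i}X$ for no $c$. The model preference is lexicographic.

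> **(MP)** $X$ is *preferred* to $Y$ if, for some $i$, we have $X\gg_iY$ and $X\approx_jY$ for all $j<i$.

We consider two meanings of the *tie* $X\approx_jY$.

> **(I)** Neither $X\gg_jY$ nor $Y\gg_jX$.
>
> **(E)** $X_{c,j}=Y_{c,j}$ for all $c$.

BEK's semantics uses (I), whereas asprin's built-in lexicographic type tests for equality, as in (E).

A *CKR model* is the interpretation of a justified CAS-model to which no justified CAS-model is preferred. An *instance query* has the form $c:A(a)$ or $c:R(a,a')$. A *Boolean conjunctive query (BCQ)* is an existentially closed conjunction of such atoms, with variables allowed in place of individuals. A query is *entailed* by $\mathfrak K$ if it holds in every CKR model.

**Definition 3 (*eval*-disconnectedness).** The graph $\mathit{DEP}(\mathfrak K)$ has a vertex $E_c$ for each concept or role expression $E$ in $\mathfrak K$ and each context $c$. It has an edge from $E_c$ to $E'_c$ if $E'$ is a subexpression of $E$ or both occur in one axiom, and an edge from $\mathit{eval}(E,d)_c$ to $E_d$. We call $\mathfrak K$ *eval-disconnected* if no path joins vertices $E_c$ and $E'_{c'}$ where $c\neq c'$ and both $E$ and $E'$ occur in defeasible axioms.

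We ignore the direction of edges, which does not change the condition. Indeed, let an undirected path from $E_c$ first change context along an edge between $\mathit{eval}(P,d)_{d'}$ and $P_d$, where $d'\ne d$. Then $E$ is linked to both expressions by co-occurrence edges, which exist in both directions at every context. This gives a directed path from $E_{d'}$ to $E_d$.

## 4 ASP Encoding of Reasoning Problems

**ASP translation.** The program $PK(\mathfrak K)$ is a materialization calculus in the style of Krötzsch (2010). It derives atoms in an environment $\mathsf{main}$, and it has a test environment for each atom $h$, which we also call $h$. For an environment $t$, we write
$$A_c(a)[t],\qquad R_c(a,a')[t],\qquad \mathsf f[t]$$
for $\mathtt{instd}(a,A,c,t)$, $\mathtt{tripled}(a,R,a',c,t)$ and $\mathtt{unsat}(t)$, respectively.

The predicates that describe the axioms and the hierarchy are fixed by the input. After evaluating them, the corrected ground program consists of the following rules. Appendix A matches them with BEK's tables.

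$$
\begin{array}{lrcl}
\text{(R1)} & h[t] &\leftarrow& \Gamma[t]\\
\text{(R2)} & h[t] &\leftarrow& \Gamma[t],\ \mathtt{not}\ \mathtt{ovr}(\delta)\\
\text{(R3)} & \mathtt{test}(h) &\leftarrow& \Gamma[\mathsf{main}]\\
\text{(R4)} & h[h] &\leftarrow& \mathtt{test}(h)\\
 & p[h] &\leftarrow& p[\mathsf{main}],\ \mathtt{test}(h)\\
\text{(R5)} & \mathtt{fails}(h) &\leftarrow& h[h],\ \mathtt{not}\ \mathsf f[h]\\
\text{(R6)} & \mathtt{ovr}(\delta) &\leftarrow& \Gamma[\mathsf{main}],\ \mathtt{not}\ \mathtt{fails}(h)\\
\text{(R7)} & &\leftarrow& \mathsf f[\mathsf{main}]\\
\text{(R8)} & &\leftarrow& \mathtt{fails}(h),\ \mathtt{ovr}(\delta)
\end{array}
$$

The rules range as follows.

- In (R1), $\Gamma\to h$ ranges over $T$, with $t=\mathsf{main}$ if $\Gamma=\emptyset$.
- In (R2), (R3), (R6) and (R8), $\delta$ ranges over $D$ and $\Gamma\to h$ over $H_\delta$.
- In (R3)–(R5) and (R8), $h$ and $p$ are atoms, and so differ from $\mathsf f$. Thus $\mathtt{fails}(\mathsf f)$ is never derived.
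- (R8) is absent for $\mathrm{Inv}$ axioms. Where it is present, $h$ is the common head of all clauses in $H_\delta$.

The output translation $O$ replaces each atom $p$ of a query by $p[\mathsf{main}]$.

**Model selection.** The specification $P_{\mathit{pref}}$ compares answer sets $S$ and $S'$ in three layers. We say that $S$ *gains* a formula if $S$ satisfies it and $S'$ does not, and likewise for $S'$.

- $\mathtt{LocPref}(c,i)$ is a *poset* preference on the formulas $\mathtt{ovr}(\delta)$ and $\neg\mathtt{ovr}(\delta)$ with $\delta\in D_{c,i}$. Their order is generated by placing $\neg\mathtt{ovr}(\delta)$ above $\mathtt{ovr}(\delta)$, and $\neg\mathtt{ovr}(\delta')$ above $\neg\mathtt{ovr}(\delta)$ whenever $b(\delta')\prec_i b(\delta)$. Here $S$ is better than $S'$ if $S$ gains some formula, and each formula gained by $S'$ lies below one gained by $S$.
- $\mathtt{RelPref}(i)$ is the *Pareto* combination. Here $S$ is better if it is better under some $\mathtt{LocPref}(c,i)$, and under every $\mathtt{LocPref}(c,i)$ it is better or satisfies the same formulas as $S'$.
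- $\mathtt{GlobPref}$ is the *lexicographic* combination. Here $S$ is better if it is better under some $\mathtt{RelPref}(i)$, and the sets of instances overridden in $S$ and $S'$ are related by $\approx_j$ for all $j<i$.

An answer set is *optimal* if no answer set is better under $\mathtt{GlobPref}$. We write $PK(\mathfrak K)\cup P_{\mathit{pref}}\models\varphi$ if $\varphi$ holds in all optimal answer sets.

## 5 Translation Correctness

**Theorem 1 (BEK's Theorem 2, amended).** *Let $\mathfrak K$ be an eval-disconnected multi-relational sCKR in $\mathcal{SROIQ}$-RLD normal form, with the corrected encoding of Section 4. Let (MP) and $\mathtt{GlobPref}$ use the same ties, either (I) or (E). Under UNA:*

1. *$\mathfrak K\models c:\alpha$ iff $PK(\mathfrak K)\cup P_{\mathit{pref}}\models O(\alpha,c)$, for each instance query $c:\alpha$;*
2. *$\mathfrak K\models Q$ iff $PK(\mathfrak K)\cup P_{\mathit{pref}}\models O(Q)$, for each BCQ $Q$.*

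We describe both sides by the following notion, which goes back to Reiter (1987).

**Definition 4 (diagnosis).** A set $X\subseteq D$ is a *diagnosis* if $T_X$ is satisfiable and
$$X=\{\delta\in D\mid T_X\cup H_\delta\text{ is unsatisfiable}\}.$$

When $T_X$ is satisfiable, the inclusion $\supseteq$ is automatic, because $H_\delta\subseteq T_X$ for $\delta\notin X$. So the diagnoses are the $\subseteq$-minimal sets $X$ for which $T_X$ is satisfiable.

**Justified models and answer sets.** The next lemma serves both the semantics and the program.

**Lemma 1.** *Let $T_X$ be satisfiable and $\delta\in D$. Then $T_X\cup H_\delta$ is unsatisfiable iff $H_\delta$ contains a clause $\Gamma\to h$ such that $\Gamma\subseteq\mathrm{Cl}(T_X)$ and $T_X\cup\{h\}$ is unsatisfiable.*

*Proof.* Every model of $T_X$ violates such a clause, which proves "if".

Conversely, let $T_X\cup H_\delta$ be unsatisfiable. The least model $\mathrm{Cl}(T_X)$ violates some clause $\Gamma\to h$ of $H_\delta$, so it contains $\Gamma$. A model of $T_X\cup\{h\}$ would therefore contain $\Gamma\cup\{h\}$. By Table 1, this set contains the heads of all clauses in $H_\delta$: they all equal $h$, except for $\mathrm{Inv}$, where the other head is the atom in $\Gamma$. The model would thus satisfy $T_X\cup H_\delta$, a contradiction. ∎

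**Lemma 2.** *The pair $\langle\mathfrak I,\chi\rangle$ is a justified CAS-model iff $X_\chi$ is a diagnosis and $\mathfrak I\models T_{X_\chi}$. Every diagnosis has the form $X_\chi$.*

*Proof.* Put $X=X_\chi$. Both sides require $\mathfrak I\models T_X$, so assume this. Let $\delta=(\alpha,\mathbf e,c,i,b)\in X$. If a clashing set for $\langle\alpha,\mathbf e\rangle$ holds at $c$ in all models of $T_X$, then $T_X\cup H_\delta$ is unsatisfiable.

Conversely, if $T_X\cup H_\delta$ is unsatisfiable, take $\Gamma\to h$ from Lemma 1. The assertions $\Gamma\cup\{\neg h\}$, or just $\Gamma$ if $h=\mathsf f$, hold at $c$ in all models of $T_X$. In particular they are satisfiable. They contradict $\alpha(\mathbf e)$, so they form the required clashing set.

Finally, $H_\delta$ does not depend on the entry point of $\delta$, and hence neither does membership in a diagnosis. ∎

**Lemma 3.** *There is a bijection $X\mapsto S_X$ from the diagnoses to the answer sets of $PK(\mathfrak K)$ such that $\mathtt{ovr}(\delta)\in S_X$ iff $\delta\in X$, and $p[\mathsf{main}]\in S_X$ iff $p\in\mathrm{Cl}(T_X)$.*

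*Proof.* For any $X\subseteq D$, form $P_X$ from (R1)–(R6) by deleting the rules (R2) with $\delta\in X$ and dropping the negative literal from the other rules (R2). This program has the strata (R1)–(R4), then (R5), then (R6). Let $S_X$ be its unique answer set. It satisfies (R8), since only (R6) derives $\mathtt{ovr}(\delta)$.

If the instances overridden in a set $S$ are exactly those in $X$, then $P_X$ and (R1)–(R6) have the same reduct w.r.t. $S$. So the answer sets of $PK(\mathfrak K)$ are the sets $S_X$ with
$$\mathsf f[\mathsf{main}]\notin S_X\qquad\text{and}\qquad X=\{\delta\mid\mathtt{ovr}(\delta)\in S_X\}.\tag{1}$$

By (R1) and (R2), the main environment of $S_X$ holds exactly $\mathrm{Cl}(T_X)$. The first condition in (1) thus says that $T_X$ is satisfiable. Assume this, and consider a clause $\Gamma\to h$ of some $H_\delta$ with $\Gamma\subseteq\mathrm{Cl}(T_X)$.

If $h\ne\mathsf f$, then (R3) and (R4) put $h$ and $\mathrm{Cl}(T_X)$ into environment $h$, and (R1) and (R2) close this set to $\mathrm{Cl}(T_X\cup\{h\})$. By (R5),
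$$\mathtt{fails}(h)\notin S_X\iff T_X\cup\{h\}\text{ is unsatisfiable}.$$
If $h=\mathsf f$, both sides of this equivalence are true. By (R6) and Lemma 1, $\mathtt{ovr}(\delta)\in S_X$ iff $T_X\cup H_\delta$ is unsatisfiable. Hence (1) says exactly that $X$ is a diagnosis. ∎

**Preferred models.** Disconnectedness enters only through the next lemma.

**Lemma 4.** *Let $\mathfrak K$ be eval-disconnected, let $X$ and $Y$ be diagnoses, and let $c\in\mathsf N$. The set $Z$ that agrees with $Y$ at $c$ and with $X$ at all other contexts is a diagnosis.*

*Proof.* Call an atom *inner* if its predicate is connected in $\mathit{DEP}(\mathfrak K)$ to some $E_c$ with $E$ occurring in a defeasible axiom. Call it *outer* otherwise. The predicates of a clause are connected to each other, so no clause mixes the two kinds of atom. A set of our clauses is therefore satisfiable iff its inner and outer parts both are.

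The clauses $H_\delta$ are inner if $\delta$ is at $c$. By disconnectedness, they are outer otherwise. So $T_Z$ consists of the inner part of $T_Y$ and the outer part of $T_X$, and it is satisfiable.

For $\delta$ at $c$, adding $H_\delta$ changes only the inner part. Thus $T_Z\cup H_\delta$ is unsatisfiable iff $T_Y\cup H_\delta$ is, iff $\delta\in Y$, iff $\delta\in Z$. For all other $\delta$, argue in the same way with the outer part and $X$. ∎

**Lemma 5.** *Under the assumptions of Theorem 1, an answer set $S_X$ is optimal iff no diagnosis is preferred to $X$.*

*Proof.* We first unfold $\mathtt{LocPref}(c,i)$ for answer sets $S_Y$ and $S_X$. The set $S_Y$ gains some formula iff $Y_{c,i}\neq X_{c,i}$. A formula $\mathtt{ovr}(\delta)$ gained by $S_X$ always lies below $\neg\mathtt{ovr}(\delta)$, which $S_Y$ gains. For the formulas $\neg\mathtt{ovr}(\delta)$ gained by $S_X$, the requirement is precisely (LP). So $S_Y$ is better iff $Y_{c,i}\ne X_{c,i}$ and $Y\ge_{c,i}X$.

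This is equivalent to $Y>_{c,i}X$. Indeed, equal sets satisfy (LP) in both directions. For unequal sets, an element of the symmetric difference with $\prec_i$-minimal entry point refutes one direction.

Consequently, if $S_Y$ is better than $S_X$ under $\mathtt{RelPref}(i)$, then $Y\gg_iX$. If it is better under $\mathtt{GlobPref}$, then $Y$ is preferred to $X$.

Conversely, let a diagnosis $Y$ be preferred to $X$, with index $i$ in (MP). Take the least $k$ such that $Y>_{c,k}X$ for some $c$, so that $k\le i$. Fix such a $c$, and let $Z$ be the diagnosis from Lemma 4. As $Z$ differs from $X$ only at $c$, the answer set $S_Z$ is better than $S_X$ under $\mathtt{RelPref}(k)$.

It remains to show that $Z\approx_jX$ for $j<k$. We know that $Y\approx_jX$, and under (E) the claim follows at once. Under (I), the choice of $k$ gives $Y>_{c',j}X$ for no context $c'$. Then $X>_{c,j}Y$ fails too, since it would give $X\gg_jY$. So neither of $Z$ and $X$ is strictly better than the other for relation $j$ at any context, and $Z\approx_jX$.

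Thus $S_Z$ is better than $S_X$ under $\mathtt{GlobPref}$. ∎

*Proof of Theorem 1.* By Lemmas 2, 3 and 5, the CKR models are the models of the theories $T_X$, where $S_X$ ranges over the optimal answer sets. Instance queries and BCQs remain true when atoms are added to an interpretation. Such a query therefore holds in all models of $T_X$ iff it holds in $\mathrm{Cl}(T_X)$. By Lemma 3, this is the case iff its output translation holds in $S_X$. ∎

**The role of ties.** The asprin framework requires a strict partial order. The next example shows that no such order on the answer sets can match the semantics with ties (I) in general.

**Example 1.** Let the two orders be generated by
$$c\prec_1t_1\prec_1t_2,\qquad c\prec_1t_3,\qquad c\prec_2g_1\prec_2g_2\prec_2g_3 .$$
Context $c$ asserts $P(a)$ and makes $A$, $B$ and $C$ pairwise disjoint. Each other context holds one axiom:
$$
\begin{array}{lll}
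t_1:\mathrm D_1(P\sqsubseteq A), & t_2:\mathrm D_1(P\sqsubseteq B), & t_3:\mathrm D_1(P\sqsubseteq C),\\
g_1:\mathrm D_2(P\sqsubseteq B), & g_2:\mathrm D_2(P\sqsubseteq C), & g_3:\mathrm D_2(P\sqsubseteq A).
\end{array}
$$
This repository has no *eval* expressions. It has three diagnoses $X_A$, $X_B$ and $X_C$, where $X_E$ overrides, for $a$ at $c$, the four defaults whose conclusion is not $E$.

We have $X_A\gg_1X_B$. Since $t_3$ is incomparable with $t_1$ and $t_2$, under (I) the diagnosis $X_C$ is tied with both others on relation 1. Moreover, $X_B\gg_2X_C$ and $X_C\gg_2X_A$. So (MP) is cyclic and there is no CKR model. All of $A(a)$, $B(a)$ and $C(a)$ are vacuously entailed at $c$.

The program has three answer sets, with or without the corrections of Appendix A. Any strict partial order leaves at least one of them optimal, and each satisfies only one of the three queries. ◇

## 6 Discussion and Conclusions

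We proved the amended correctness theorem for *eval*-disconnected sCKRs in normal form by describing both the semantics and the program through diagnoses. Lemmas 1–3 replace BEK's Lemma 1 together with the results it imports. Lemmas 4 and 5 replace their Theorem 5 and Lemma 2.

Several ingredients come from earlier work. Minimal sets of retracted assumptions are the diagnoses of Reiter (1987), and their complements underlie the default reasoning of Poole (1988). Least CAS-models, the minimality of justified exceptions and the test environments are due to Bozzato et al. (2018a). Bozzato et al. (2018b) carried the translation over to hierarchies. Clashing sets of the shape used in Lemma 2 also appear in this line of work; see, for example, Table 1 of Bozzato, Eiter and Serafini (2021).

The idea of exchanging part of a model along components of the dependency graph is BEK's, from the proof of their Theorem 5. With diagnoses, it is immediate that the exchange preserves justification. Choosing the least improvable relation then extends the argument from one relation to the lexicographic combination. That lexicographic comparisons with intransitive ties can cycle is a classical observation (Tversky 1969), and Example 1 realizes it in a CKR.

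**Outlook.** For use with asprin, (MP) should be read with ties (E), a case that Theorem 1 covers. Since disconnectedness enters only through Lemma 4, any weaker condition that allows diagnoses to be exchanged at one context would extend the theorem to more uses of *eval*.

## Appendix A: Correspondence with the Printed Rule Tables

The schemata of Section 4 collect BEK's rules as follows, with $\mathtt{fails}$ abbreviating their predicate `test_fails`.

| Schema | BEK's rules |
|---|---|
| (R1) | (prl-∗) except (prl-sat); (plc-∗), (props-∗), (propp-∗) |
| (R2) | (propd-∗) |
| (R3) | (test-subc), …, (test-inv2) |
| (R4) | (test-add1/2), (test-copy1/2) |
| (R5) | (test-fails1/2) |
| (R6) | (ovr-∗) |
| (R7) | (prl-sat) |
| (R8) | (constr-∗) |

The rules (prep-∗) and (act-∗) only enumerate and rename overriding atoms. Following (irl-nom), we ground over all of $\mathrm{NI}$, and no proof above needs this set to be finite. If $\top$ occurs neither in $\mathfrak K$ nor in the query, names outside $\mathfrak K$ can be omitted, since the only instance atoms derived about them are unused $\top$-atoms.

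The printed encoding is corrected in five respects.

1. **Inequalities.** The rules (prl-leqone), (props-leqone), (propd-leqone), (propp-leqone) and (ovr-leqone) need the guard $x_1\ne x_2$. Without it, the consistent knowledge base $\{A(a),\,R(a,a'),\,A\sqsubseteq{\leqslant}1R.\top\}$ has no answer set. Likewise, (prl-eq) needs $x\neq y$, and (irl-neq) must map $a\ne a$ to $\mathtt{unsat}(\mathsf{main})$.

2. **Strict inheritance.** The rules (props-∗), (plc-subevalatp) and (plc-subevalrp) must follow $\preceq_*$. As printed, they take at most one step in each relation. An assertion at $c_3$ then fails to reach $c_0$ when $c_0\prec_1c_1\prec_2c_2\prec_1c_3$.

3. **Arguments and inverse roles.**
   - (id-subrc) must list the three roles of its axiom.
   - In (propd-subr), $y$ must be $x'$. In (test-inv2), $\mathit{rel}$ must be $\mathit{rel1}$.
   - (constr-supex) and (constr-subr) take the argument order of the corresponding overriding rules.
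   - (ovr-inv1) and (test-inv1) must test $\mathtt{nrel}(y,s,x,c)$.
   - (constr-inv1/2) reject overridings whose tests succeed, and are deleted.

4. **Entry points.** Overriding atoms record the entry point in place of the declaring context. These are the variables $c_2$ and $c_1$, respectively, in (ovr-∗) and (propd-∗). The statement (pref-local) then compares entry points directly, as (LP) does. As printed, it ranks the formula for a $\mathrm D_1$-axiom of $d$ above itself when $c\prec_1b\prec_1b'$ and $b,b'\prec_2d$. The change has no effect when the declaring context determines the entry point, as it does in product hierarchies.

5. **Orientation.** The ranking in the table entry (pref-local) is the reverse of the one in BEK's Section 5. We use the latter, which agrees with (LP). The weights in $\mathtt{GlobPref}$ must decrease with the index of the relation, since larger weights have priority there and smaller indices have priority in (MP).
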